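# THE OPTIMAL NUMBER OF TRIALS FOR MINIMIZING FRACTIONAL BROWNIAN MOTION WITH A SMALL HÖLDER EXPONENT

Claude

*Autonomous unpublished manuscript*

**Abstract.** Minimizing a function with Hölder exponent $1/N$ to accuracy $\varepsilon$ takes of order $\varepsilon^{-N}$ evaluations in the worst case. This paper determines the cost, as $N\to\infty$, for fractional Brownian motion on $[0,1]$ with Hurst index $1/N$. For all accuracies $\varepsilon\le1$ with $\ln(1/\varepsilon)\le N^{o(1)}$, the logarithm of the least number of evaluations that succeeds with probability $1/2$ is found up to a factor $1+o(1)$. It is $\pi(N/2)^{1/4}\varepsilon^{-1/2}$ for fixed $\varepsilon$, and it levels off at $(N\ln^2N/16)^{1/3}$ once $\varepsilon\le N^{-1/2}$. The lower bound holds for all adaptive randomized methods. The upper bound is attained by a method that ranks subintervals by mean values. On the same functions, two methods of Piyavskii type, run with exponent $1/(N+1)$ and a valid a priori constant, need a number of evaluations exponential in $N$.

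*AMS subject classification:* 65K05, 90C26, 65Y20, 60G22.

*Key words:* Global optimization, Hölder functions, average case, local information, lower bounds.

## 1 Introduction

Let $f$ be a function that can only be evaluated point by point. Hölder global optimization treats the problem

$$\min\{f(x):\ x\in[0,1]\}\tag{1.1}$$

under the assumption

$$|f(x)-f(y)|\le h|x-y|^{1/N},\qquad x,y\in[0,1].\tag{1.2}$$

Large values of $N$ matter, because a Peano curve turns an $N$-dimensional Lipschitz problem into (1.1), (1.2), see [17]. Gourdin, Jaumard and Ellaia [5] adapted the method of Piyavskii [15] to (1.2). Lera and Sergeyev [8] made this approach usable for large $N$, tested it up to $N=100$, and observed that local information saves many evaluations, or *trials*. This raises two questions. How many trials are really needed when $N$ is large, and what local information should a method collect?

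These questions can be asked in two settings:

i) $f$ is the worst function satisfying (1.2);

ii) $f$ is a random function of the same roughness.

In setting i) the number of trials needed for accuracy $\varepsilon$ grows like $\varepsilon^{-N}$, and adaptation does not change this order [12]. We study setting ii) for *fractional Brownian motion*, the continuous centred Gaussian process with

$$f(0)=0,\qquad \mathbf E\,(f(x)-f(y))^2=|x-y|^{2/N}.\tag{1.3}$$

It satisfies (1.2) in the mean square sense, and its paths satisfy (1.2) with any $N'>N$ in place of $N$. The case $N=2$ is well studied. The error of the best non-adaptive method with $n$ trials is of order $n^{-1/2}$ [16], adaptive methods beat every power of $n$ [4], and $O(\ln^2(1/\varepsilon))$ trials suffice [6]. These results do not address the dependence on $N$.

Let $n(N,\varepsilon)$ be the least number of trials with which some method reaches accuracy $\varepsilon$ with probability at least $1/2$. Let $\mu(\rho)$ be the least Dirichlet eigenvalue of $-d^2/dz^2+z$ on $(0,\rho)$. It decreases continuously and strictly from $\infty$ to $a_1=2.338\ldots$, where $-a_1$ is the first zero of the Airy function $\mathrm{Ai}$. Define

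$$\Psi(N,\varepsilon)=N^{1/3}\rho,\qquad\text{where}\quad\mu(\rho)-a_1=\sqrt2\,N^{1/6}\max\{\varepsilon,N^{-1/2}\}.\tag{1.4}$$

Our main result, Theorem 4.2, says that if $N\to\infty$, $\varepsilon\le1$ and $\ln(1/\varepsilon)\le N^{o(1)}$, then $\ln n(N,\varepsilon)\sim\Psi(N,\varepsilon)$. In particular, within this range,

$$\ln n(N,\varepsilon)\sim\begin{cases}\pi(N/2)^{1/4}\varepsilon^{-1/2},&N^{1/6}\varepsilon\to\infty,\\[2pt] N^{1/3}\left(\frac{6\alpha-1}{8}\ln N\right)^{2/3},&\varepsilon=N^{-\alpha},\ \frac16<\alpha\le\frac12\text{ fixed},\\[2pt] (N\ln^2N/16)^{1/3},&\varepsilon\le N^{-1/2}.\end{cases}\tag{1.5}$$

Thus the cost is superpolynomial but subexponential in $N$.

The closest earlier work concerns random trees. They are relevant because fractional Brownian motion with a small index resembles a logarithmically correlated field [11]. Pemantle [14] and Addario-Berry and Maillard [1] bounded the cost of searching such trees. Our lower bound borrows from [14] the idea that a successful search must enter a subtree with a rare property. The loss caused by keeping only the $B$ best nodes of each generation (*beam search*) was predicted by Brunet and Derrida and established in [3]. The moment method with barriers and the Airy eigenvalue come from work on branching processes with varying variance [9], [10]. Legrand and Maillard [7] computed the output of beam search for those processes, met the same eigenvalue, and left its optimality open.

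Our problem differs from theirs in three ways. The function has no tree structure. The partial sums by which a tree search ranks its nodes cannot be observed, since each trial reveals only a sum over all scales. Finally, the last line of (1.5) concerns accuracies far below the error terms of the moment estimates.

Section 2 presents the algorithm and a decomposition of $f$ by scales. Section 3 determines the value that a given number of trials can reach. Section 4 proves the main theorem. Section 5 makes a comparison with methods from [5] and [8], and Section 6 contains closing remarks.

## 2 The algorithm

A *method with $n$ trials* chooses points $x^1,\dots,x^n\in[0,1]$ one after another. Each is a measurable function of the values already seen and of an independent random seed. The *error* is $\min_if(x^i)-\min f$. We write

$$H=1/N,\qquad K=N^{1/3},\qquad L=\ln N,\qquad\eta=N^{1/5}.$$

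The scheme below has one free parameter, a positive integer $B$. The others are

$$p=\lceil N\rceil,\qquad M=\lceil e^\eta\rceil,\qquad\kappa=\lceil N^{4/5}\ln(N/\varepsilon)\rceil.$$

**Averaging Scheme (AS).**

STEP 0. Set $\mathcal B_0=\{[0,1]\}$ and $k=1$.

STEP 1. Divide every interval of $\mathcal B_{k-1}$ into $M$ equal parts.

STEP 2. In each part $I=[a,a+|I|]$ execute trials at $a+j|I|/p$, $j=0,\dots,p-1$.

STEP 3. Take the mean of these $p$ values as the characteristic of $I$.

STEP 4. Let $\mathcal B_k$ consist of the $B$ parts with the smallest characteristics, or of all parts if there are fewer than $B$.

STEP 5. If $k<\kappa$, increase $k$ by one and go to STEP 1. Otherwise return the best trial and STOP.

AS executes at most $\kappa BMp$ trials and uses no Hölder constant. With iteration $k$ we associate the number $s_k=k\ln M+\ln(3p)$. For large $N$,

$$N\ln(N/\varepsilon)\le s_\kappa\le2N\ln(N/\varepsilon).\tag{2.1}$$

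To explain the scheme we use Takenaka's construction of $f$ [18]. Assume $N>2$, and let $Z$ be Gaussian white noise on the plane with control measure $e^t\,du\,dt$. We regard $(u,t)$ as the interval $[u,u+e^{-t})$ and call $t$ its *level*. For $x\in\mathbf R$, let $W_t(x)-W_s(x)$ be the $Z$-measure of the set of intervals that contain $x$ and have level in $(s,t]$. Then $t\mapsto W_t(x)$ is a standard Brownian motion, and

$$d\langle W(x)-W(x')\rangle_t=2\min\{1,e^t|x-x'|\}\,dt.\tag{2.2}$$

For $0\le s\le t$ we take continuous versions of

$$X_{s,t}(x)=\int_s^te^{-H(r-s)}dW_r(x),\qquad U_s(x)=X_{s,\infty}(x),$$

$$F(x)=U_0(x)+\int_{-\infty}^0e^{-Hr}\,d\big(W_r(x)-W_r(0)\big),$$

and we define $S_t$ by

$$F(x)=S_t(x)+e^{-Ht}U_t(x).\tag{2.3}$$

By (2.2), $\mathbf E(F(x)-F(x'))^2=|x-x'|^{2H}/\sigma^2$ with $\sigma^2=H(1-2H)$. We may therefore assume that

$$f=-\sigma\,(F-F(0)),\qquad\sigma\sim N^{-1/2}.\tag{2.4}$$

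The error of a method is then $\sigma(F^*-\max_iF(x^i))$, where $F^*=\max_{[0,1]}F$.

In (2.3), $S_t$ depends on the levels up to $t$, and $U_t$ on the levels above $t$. The term $S_t$ indicates whether an interval of length $e^{-t}$ is promising. In a single trial it is masked by $U_t(x)$, which has variance $N/2$. STEP 3 removes this noise.

A *cell of level $t\ge0$* is a closed interval $I$ of length $e^{-t}$. Its *private noise* is the restriction of $Z$ to the intervals of level above $t$ that meet $I$. The construction has the following properties.

(a) The private noise determines $X_{r,s}(x)$ and $U_r(x)$ for $x\in I$ and $t\le r\le s$. After rescaling $I$ and shifting the levels by $t$, it has the law of the private noise of $[0,1]$.

(b) Take cells of level $t$ at mutual distances at least $e^{-t}$. Their private noises are independent. Together they are independent of the levels up to $t$ and of the values of $F$ at distance at least $e^{-t}$ from these cells. Likewise, the values of $U_t$ at points with mutual distances at least $e^{-t}$ are independent.

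(c) By (2.2), on a cell of level $s$ the functions $e^{Hs}S_s$ and $X_{t,s}$ have Brownian increments, with total variance at most $3$ for large $N$. On an interval made of $m$ such cells, the increments of $X_{t,s}$ have variance at most $2+2\ln m$. Hence its oscillation there exceeds $z$ with probability at most $Cm\exp(-cz^2/\ln(2m))$.

Here and below $C$ and $c$ are positive absolute constants that may change from line to line.

Finally, define the *profile*

$$R^v_{s,t}(x)=ve^{-H(t-s)}+X_{s,t}(x),\qquad0\le s\le t.$$

It equals $U_s(x)$ when $v=U_t(x)$. If $R^v_{t',t}(x)=w$, then $R^v_{s,t}(x)=R^w_{s,t'}(x)$ for $s\le t'$.

## 3 Convergence properties

From now on $N$ is large, and *w.h.p.* means with probability tending to $1$ as $N\to\infty$. Put $D=\lceil N\rceil^4$. A *grid level* is a multiple of $1/D$.

LEMMA 3.1. *The following event $\Omega$ has probability at least $1-e^{-N}$. For all $x,x'\in[0,1]$ and all levels $s\le t$, $s'\le t'$ in $[0,N^3]$ with $|s-s'|,|t-t'|\le1/D$ and $|x-x'|\le e^{-t}/D$,*

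$$|X_{s,t}(x)-X_{s',t'}(x')|\le\tfrac12,\qquad e^{Ht}|S_t(x)-S_t(x')|\le1,\qquad|U_t(x)|\le N^3.$$

PROOF. Let $V$ be a continuous centred Gaussian process on a subset of $[0,1]^3$ with $\mathbf EV(\xi)^2\le a^2$ and $\mathbf E(V(\xi)-V(\xi'))^2\le a^2|\xi-\xi'|^{2\gamma}$, where $0<\gamma\le1$. The inequalities of Dudley and Borell [2, Chapters 1, 2] give

$$\mathbf P(\sup|V|>Ca\gamma^{-1/2}+z)\le2e^{-z^2/(2a^2)}.$$

Cover the parameters by $N^Ce^{N^3}$ overlapping boxes, with sides $O(1/D)$ in the levels and $O(e^{-t}/D)$ in space, and rescale each box to the unit cube. By (2.2), the inequality applies with $a^2=C/D$ and $\gamma=1/2$ to $X$ minus its value at one point of the box, and also to $e^{Ht}(S_t(x)-S_t(x'))$. It applies to $U$ with $a^2=CN$ and $\gamma=H$. Each box contributes a failure probability of at most $Ce^{-cN^4}$. □

Let $|v|\le2N$. On $\Omega$, a profile changes by less than $1$ under the changes of $s,t,x$ allowed in the lemma, and so does $U_s(x)$ when $s$ moves by at most $1/D$. Moreover,

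$$|U_s(x)-R^v_{s,t}(x)|=e^{-H(t-s)}|U_t(x)-v|<1\qquad\text{if }s+N^2\le t\le N^3.\tag{3.1}$$

For fixed $x$ and $t$, the reversed profile $Y_r=R^v_{t-r,t}(x)$ is an Ornstein–Uhlenbeck process with drift $-HY$, started at $v$. Let $\beta$ be a Brownian motion started at $v$. By Girsanov's formula, for any Borel set $\mathcal A$ of paths on $[0,m]$,

$$\mathbf P(Y\in\mathcal A)=e^{-m}\,\mathbf E_v\Big[e^{H(v^2-\beta_m^2)/2}\,e^{-\int_0^mQ(\beta_r)dr};\ \beta\in\mathcal A\Big],\tag{3.2}$$

where

$$Q(u)=\tfrac12H^2u^2-\tfrac12H-1=\sqrt2H(u-\sqrt2N)+\tfrac12H^2(u-\sqrt2N)^2-\tfrac12H.\tag{3.3}$$

If $v$ and $w$ are within $C\sqrt N$ of $\sqrt2N$, then $H(v^2-w^2)/2=\sqrt2(v-w)+O(1)$. We use this without further mention.

We need two facts about $\mu$:

$$\frac{\pi^2}{\rho^2}\le\mu(\rho)\le\frac{\pi^2}{\rho^2}+\rho,\qquad\quad\ln(\mu(\rho)-a_1)\sim-\tfrac43\rho^{3/2}\quad(\rho\to\infty).\tag{3.4}$$

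The first follows from $0\le z\le\rho$. The second follows from the eigenvalue equation $\mathrm{Ai}(-\mu)/\mathrm{Bi}(-\mu)=\mathrm{Ai}(\rho-\mu)/\mathrm{Bi}(\rho-\mu)$, because $-a_1$ is a simple zero of $\mathrm{Ai}$ and $\ln\mathrm{Bi}(z)\sim-\ln\mathrm{Ai}(z)\sim\frac23z^{3/2}$ [13, §9.7].

Put $\ell_*=(NL^2/16)^{1/3}/\sqrt2$. We call $\ell$ a *width* if $N^{1/4}\le\ell\le2\ell_*$.

LEMMA 3.2. *Let $\ell$ be a width or $\ell=\infty$. There is a unique $y(\ell)>0$ such that the least Dirichlet eigenvalue of $-\frac12d^2/du^2+Q$ on $J=(y(\ell),y(\ell)+\ell)$ is zero. It satisfies*

$$y(\ell)=\sqrt2N-\frac K{\sqrt2}\,\mu\Big(\frac{\sqrt2\ell}K\Big)+O(1).\tag{3.5}$$

*If $Y_0=v\in J$, $w\ge y(\ell)$ and $m\ge0$, then*

$$\mathbf P(Y\text{ stays in }J\text{ on }[0,m],\ Y_m\ge w)\le Ce^{-m}e^{H(v^2-w^2)/2}.\tag{3.6}$$

PROOF. The eigenvalue on $(y,y+\ell)$ is continuous and strictly increasing in $y>0$. Let $\bar y$ be the main part of (3.5). By (3.4) and the monotonicity of $\mu$, we have $|\bar y-\sqrt2N|\le C\sqrt N$.

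If $Q$ is replaced by $\sqrt2H(u-\sqrt2N)$, the substitution $u=y+Kz/\sqrt2$ shows that the eigenvalue is $\sqrt2H(y-\bar y)$. The rest of $Q$ is at least $-H/2$, and it is $O(H)$ when $|u-\sqrt2N|=O(\sqrt N)$. This proves (3.5) for widths. For $\ell=\infty$ it gives $y(\infty)\le\bar y+1$. Monotonicity in the domain and (3.4) give $y(\infty)\ge y(2\ell_*)\ge\bar y-O(1)$.

Let $k_m(u,u')$ be the symmetric kernel of the semigroup of this operator on $J$. Since $Q\ge-2$, it is at most $e^{2m}$ times the heat kernel. The semigroup is a contraction on $L^2(J)$, so for $m\ge1$

$$k_m(u,u')\le\sqrt{k_1(u,u)\,k_1(u',u')}\le e^2.$$

Inserting this in (3.2) and integrating over $u'\ge w$ gives (3.6). For $m\le1$, (3.6) follows directly from (3.2). □

We write $y_\infty=y(\infty)$ and $b(\ell)=y(\ell)+\ell+1$. The proof shows that $y(2\ell_*)=y_\infty-O(1)$.

DEFINITION 3.1. *Given $\ell$, put $v=y(\ell)+1$. A cell $I$ of level $s$ has a climb of height $z$ if there are $x\in I$ and $t\in[s,s+N^2]$ such that $R^v_{r,t}(x)\in[v,v+\ell-2]$ for all $r\in[s,t]$, and $R^v_{s,t}(x)\ge v+z$.*

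This event depends only on the private noise of $I$.

LEMMA 3.3. *Let $\ell$ be a width or $\ell=\infty$, and let $0\le z\le\sqrt N$. A given cell has a climb of height $z$ with probability at most $N^Ce^{-\sqrt2z}$.*

PROOF. By (a) we may take $I=[0,1]$. Round $t$ down to a grid level $t'$, and round $x$ down to a multiple $x'$ of $e^{-t'}/D$. On $\Omega$, the profile at $(t',x')$ stays in $J$ and is at least $v+z-1$ at level $0$. By (3.6) this has probability at most $Ce^{-t'}e^{-\sqrt2z}$. There are at most $N^C$ choices of $t'$, and at most $2De^{t'}$ choices of $x'$ for each. The probability that $\Omega$ fails is absorbed in the bound. □

LEMMA 3.4. *Let $\ell$ be a width, $y=y(\ell)$ and $b=b(\ell)$.*

*i) Let $0\le z\le\ell-3$. With probability at least $N^{-C}e^{-\sqrt2z}$ there is $x\in[0,1]$ with $U_0(x)\ge y+z$ and $U_t(x)\le b$ for $0\le t\le N^2$.*

*ii) With probability at least $e^{-\sqrt2\ell-C\eta}$ there is $x\in[0,1]$ with $U_0(x)\ge b+2\eta$ and $U_t(x)\le b$ for $\eta\le t\le N^2$.*

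*In both cases $x$ can be chosen as a measurable function of the private noise of $[0,1]$.*

PROOF. i) Let $\varphi$ be the positive eigenfunction on $J$, with $\max\varphi=1$. Since $Q(y)<0$ and $Q'\le2H$ on $J$, we have $\varphi''=2Q\varphi\le\vartheta^2\varphi$, where $\vartheta=2\sqrt{H\ell}$. Compare $\varphi$ with a hyperbolic sine on each side of its maximum. At distance at least $1$ from the ends of $J$, this gives

$$\varphi\ge\vartheta/\sinh(\vartheta\ell)\ge N^{-C},$$

because $\vartheta\ell\le CL$.

Let $T=2N^2$ and $E=[y+z+1,y+z+2]$. Since $\int_J\varphi(v)k_T(v,u)\,dv=\varphi(u)$, there is $v\in J$ with $\int_Ek_T(v,u)\,du\ge N^{-C}$. Let $A(x)$ be the event that $R^v_{\cdot,T}(x)$ stays in $J$ and $R^v_{0,T}(x)\in E$. Put $\Gamma=e^{H(v^2-y^2)/2}\ge1$. By (3.2),

$$\mathbf P(A(x))\ge N^{-C}\,\Gamma e^{-T}e^{-\sqrt2z}.$$

Consider the points $j/m$, $0\le j<m$, where $m=\lceil e^T\rceil$. For two of them, $x$ and $x'$, put $s=\min\{T,-\ln|x-x'|\}$. The profile at $x'$ on $[s,T]$ is independent of $W(x)$. Therefore (3.6), with $w=y$, gives

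$$\mathbf P(A(x')\mid A(x))\le C\,\Gamma e^{-T}/|x-x'|.$$

The sum of these bounds over $x'\ne x$ is at most $C\Gamma T$. By the second moment inequality, some $A(j/m)$ occurs with probability at least

$$\frac{m\,\mathbf P(A(0))}{1+C\Gamma T}\ge N^{-C}e^{-\sqrt2z}.$$

Let $x$ be the first such point. It depends only on the levels in $(0,T]$, so $|U_T(x)|\le N$ with conditional probability at least $1/2$. In that case $|U_t(x)-R^v_{t,T}(x)|<1$ for $t\le N^2$, which proves i).

ii) Apply i), with $z=\ell-3$, to the cell $[0,e^{-\eta}]$. The resulting point depends only on the levels above $\eta$, and $e^{-H\eta}U_\eta(x)\ge b-4-2\eta$. Given these levels, $X_{0,\eta}(x)$ is centred normal with variance at least $\eta/2$. It exceeds $5\eta$ with probability at least $e^{-C\eta}$, and then $U_0(x)\ge b+2\eta$. □

Let $q(u)=\mathbf P(\max_{[0,1]}U_0\ge u)$.

COROLLARY 3.5. *For $y_\infty\le u\le y_\infty+\ell_*$,*

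$$N^{-C}e^{-\sqrt2(u-y_\infty)}\le q(u)\le N^Ce^{-\sqrt2(u-y_\infty)}.\tag{3.7}$$

*For any width $\ell$, w.h.p. there is $x\in[0,1]$ with*

$$F(x)\ge y(\ell)-CL,\qquad U_t(x)\le b(\ell)\quad(\eta\le t\le N^2).\tag{3.8}$$

*W.h.p. both $F^*$ and $\max_{[0,1]}U_0$ are within $CL$ of $y_\infty$.*

PROOF. The lower bound in (3.7) is Lemma 3.4 i) with $\ell=2\ell_*$. For the upper bound we may assume $u\ge y_\infty+2$. Put $v=y_\infty+1$. If $\Omega$ holds and $U_0(x)\ge u$, then $R^v_{0,N^2}(x)\ge u-1$ by (3.1). Cut this profile at the first level where it equals $v$. This produces a climb of height $u-y_\infty-2$ for $\ell=\infty$, and Lemma 3.3 applies.

For (3.8), let $s$ be a large constant times $L$, and take $\lfloor e^s/2\rfloor$ cells of level $s$ in $[0,1]$, separated as in (b). W.h.p. the event of Lemma 3.4 i) with $z=0$ occurs in one of them. The first resulting point $x$ depends only on the levels above $s$. Hence $S_s(x)$ is conditionally centred normal with variance at most $s+3$, and w.h.p. $F(x)\ge e^{-Hs}y(\ell)-s\ge y(\ell)-3s$.

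The last assertion follows from (3.7), from (3.8) with $\ell=2\ell_*$, and from the fact that w.h.p. $\max|S_0|\le L$. □

The next lemma says that no method can steer towards cells whose private noise is exceptional.

LEMMA 3.6. *Consider finitely many cells of level $t$ with disjoint interiors. For each such cell $I$, let $E_I$ be an event of probability at most $\gamma$ determined by its private noise. For any method with $n$ trials, the probability that some trial lies in a cell $I$ for which $E_I$ occurs is at most $4(n+1)\gamma$.*

PROOF. Let $V_I$ be the event that one of $0,x^1,\dots,x^n$ lies in the open $e^{-t}$-neighbourhood of $I$. If $0$ lies there, $V_I$ is certain. Otherwise, run the method until it first proposes a point of this neighbourhood. This shows that $V_I$ is determined by the seed and by the values of $f$ outside the neighbourhood. In both cases $V_I$ is independent of $E_I$, by (b) and (2.4). Each point lies in at most four of the neighbourhoods, so $\sum_I\mathbf P(V_I\cap E_I)\le4(n+1)\gamma$. □

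THEOREM 3.7. *There is an absolute constant $C_1$ with the following property. Let $\ell$ be a width and let $\ln n\le\sqrt2\ell-C_1L$. Then w.h.p., uniformly over all methods with $n$ trials,*

$$\max_iF(x^i)\le y(\ell)+C_1L.$$

PROOF. Assume that $\Omega$ holds and $\max|S_0|\le L$. Put $v=y(\ell)+1$, and let $x$ be a trial point that violates the bound. By (3.1), $R^v_{0,N^2}(x)\ge v+(C_1-2)L$. Let $t$ be the first level at which this profile equals $v$.

If the profile does not exceed $v+\ell-2$ on $[0,t]$, then $[0,1]$ has a climb of height $(C_1-2)L$. For large $C_1$ this has probability $o(1)$, by Lemma 3.3.

Otherwise, take the last level before $t$ at which the profile equals $v+\ell-2$, and round it up to a grid level $s$. Then $s<t$, and the profile at $s$ is at least $v+\ell-3$. Thus every cell of level $s$ containing $x$ has a climb of height $\ell-3$. For each grid level $s\le N^2$, cover $[0,1]$ by consecutive cells and apply Lemmas 3.3 and 3.6. The total probability is at most $N^Cne^{-\sqrt2\ell}$, which is $o(1)$ for large $C_1$. □

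THEOREM 3.8. *There is an absolute constant $C_2$ with the following property. Let $\ell$ be a width, let $s_\kappa\le N^2$, and let $\sqrt2\ell+C_2\eta\le\ln B\le KL$. Then w.h.p. the trials of AS satisfy*

$$\max_iF(x^i)\ge\sup\{F(x):\ x\in[0,1],\ U_{s_k}(x)\le b(\ell)\text{ for }k=1,\dots,\kappa\}-2\varepsilon.$$

PROOF. Let $\bar F(I)$ be the mean of $F$ over the $p$ trial points of $I$. By (2.4), STEP 4 keeps the parts with the largest $\bar F$. We first show that w.h.p. every part $I$ examined at any iteration $k$ satisfies

$$|\bar F(I)-S_{s_k}(x)|\le\eta e^{-Hs_k},\qquad x\in I.\tag{3.9}$$

Put $s=s_k$ and $t=(k-1)\ln M$, so that $e^{H(s-t)}\le2$. For a trial point $x'$ of $I$,

$$F(x')-S_s(x)=[S_t(x')-S_t(x)]+e^{-Ht}[X_{t,s}(x')-X_{t,s}(x)]+e^{-Hs}U_s(x').$$

On $\Omega$ the first bracket is at most $2e^{-Hs}$ in modulus, since $M\ge D$. So (3.9) holds unless the oscillation of $X_{t,s}$ on $I$, or the modulus of the mean of the $p$ values $U_s(x')$, exceeds $\eta/4$. By (b) that mean has variance at most $1/2$. Together with (c), this bounds the probability of the exception by $CNe^{-c\eta^2/L}$.

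The exception is determined by the private noise of the parent of $I$, a cell of level $t$. Apply Lemma 3.6 to the parents. The probability that AS examines an exceptional part is at most $C\kappa nMNe^{-c\eta^2/L}$, where $n=\kappa BMp$. This tends to zero, because $\ln n\le2KL$ and $\eta^2=N^{2/5}$.

Next put $b=b(\ell)$. Call a part $I=[a,a+|I|]$ of iteration $k$ *fertile* if the cell $[a+e^{-s_k},a+2e^{-s_k}]$ contains a point $x'$ with

$$U_{s_k}(x')\ge b+2\eta,\qquad U_{s_j}(x')\le b\quad(k<j\le\kappa).$$

All trial points of the first $k$ iterations are multiples of $3e^{-s_k}$. By (b), the private noises of these cells are therefore independent of each other and of $\mathcal B_k$. By Lemma 3.4 ii), if $C_2$ is large, the probability that $\mathcal B_k$ has $B$ members and none is fertile is at most $\exp(-e^\eta)$. W.h.p. this happens for no $k$.

Now define

$$\Phi_k=\sup\Big\{F(x):\ x\in\bigcup\mathcal B_k,\ U_{s_j}(x)\le b\text{ for }k<j\le\kappa\Big\}.$$

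We claim that $\Phi_k\ge\Phi_{k-1}$. Let $x$ be admissible for $\Phi_{k-1}$, and let $I\ni x$ be a part examined at iteration $k$. If $I\in\mathcal B_k$, then $x$ is admissible for $\Phi_k$. If not, $\mathcal B_k$ contains a fertile $I'$ with $\bar F(I')\ge\bar F(I)$. Its point $x'$ is admissible for $\Phi_k$, and (3.9) gives

$$F(x')\ge S_{s_k}(x)-2\eta e^{-Hs_k}+(b+2\eta)e^{-Hs_k}\ge F(x).$$

This proves the claim. Finally, let $x$ be admissible for $\Phi_{\kappa-1}$, and let $I\ni x$ be examined at the last iteration. By (3.9) and (2.1),

$$\max_iF(x^i)\ge\bar F(I)\ge F(x)-(b+\eta)e^{-Hs_\kappa}\ge F(x)-2\varepsilon.$$

Hence $\max_iF(x^i)\ge\Phi_0-2\varepsilon$. □

## 4 The optimal number of trials

The estimates of Section 3 locate values of $F$ only to within $O(L)$. To reach higher accuracy, we show that the maximizer itself satisfies the constraint in Theorem 3.8. Let $x^*$ be the leftmost maximizer of $F$ on $[0,1]$, and put $U^*_t=U_t(x^*)$.

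THEOREM 4.1. *Fix $\delta\in(0,1)$, and put $T=N^{1+\delta/4}$ and $b_*=\sqrt2N+(1+\delta)\ell_*$. Then w.h.p. $U^*_t<b_*$ for all $t\in[0,T]$.*

PROOF. We cannot afford the factors $N^C$ in (3.7) in the final estimate, so we arrange for $q$ to cancel. We work with heights in

$$\mathcal W=[\sqrt2N+K,\ \sqrt2N+4K]\subset[y_\infty+K,\ y_\infty+6K].$$

Let $\mathcal W_0$ be the set of integers in the middle third of $\mathcal W$, and let $\omega=\lceil L^{2/3}\rceil$.

*Step 1: short intervals.* We claim that

$$\mathbf P\Big(\max_{[0,1/D]}U_0\ge u\Big)\le Cq(u)/D,\qquad u\in\mathcal W.\tag{4.1}$$

Take $\lfloor D/2\rfloor$ cells of level $s=\ln D$ in $[0,1]$, separated as in (b). If $U_0$ reaches $u$ in two given cells, then either $\max X_{0,s}>K/4$, or $U_s$ reaches $u-K/4$ in both. By (b), (c) and (3.7), this has probability at most

$$CDe^{-cK^2/L}+q(u-K/4)^2\le e^{-cK}q(u).$$

The Bonferroni inequality, applied to these cells, now gives (4.1).

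*Step 2: few points can compete with $x^*$.* For a grid level $t\le N^3$, let $\theta_t\in[-\infty,\infty)$ be the infimum of the numbers $\theta$ with

$$e^t\int_0^1q\big(e^{Ht}(\theta-S_t(x))\big)\,dx\le L^2.$$

Put $G_t(x)=e^{Ht}(\theta_t-S_t(x))+1$. This function depends only on the levels up to $t$. With the convention $q(-\infty)=1$, it satisfies $e^t\int_0^1q(G_t)\le L^2$.

For any continuous function $g$ on a closed interval $I\subset[0,1]$,

$$\mathbf P(U_0(x)\ge g(x)\text{ for some }x\in I)\ge\tfrac12\int_Iq(g(x))\,dx.\tag{4.2}$$

Indeed, let $\xi$ be independent and uniform on $[-1,1]$. Then $U_0(\cdot+\xi)$ has the law of $U_0$. If $x_0$ maximizes $U_0$ on $[0,1]$, then given $U_0$ the point $x_0-\xi$ has density $1/2$ on $I$. Testing the shifted field at this point gives (4.2).

Condition on the levels up to $t$, and let $\theta<\theta_t$. Cut $[0,1]$ into consecutive pieces of length $e^{-t}$, the last possibly shorter. Apply (4.2), rescaled, to $g=e^{Ht}(\theta-S_t)$ on each piece. The lower bounds sum to more than $L^2/2$. The odd pieces are independent, and so are the even ones. Hence $F^*<\theta$ has conditional probability at most $e^{-L^2/4}$. Letting $\theta\uparrow\theta_t$ and summing over $t$, we see that w.h.p.

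$$G_t(x^*)\le U^*_t+1\qquad\text{for all grid levels }t\le N^3.$$

Let $\Omega'$ be the intersection of this event with $\Omega$.

Put $\nu_t(u)=e^t\,\mathbf E\,|\{x\in[0,1]:G_t(x)\le u\}|$. By (3.7) and the monotonicity of $q$, the sum of $q(i)$ over the integers $i\in\mathcal W$ with $i\ge g$ is at most $CLq(g)$, for every $g$. Therefore

$$\sum_{i\in\mathcal W\cap\mathbf Z}\nu_t(i)\,q(i)\le CL^3.\tag{4.3}$$

*Step 3: a bound for pieces of $U^*$.* Let $s<t\le N^3$ be grid levels and let $i,j\in\mathcal W$. Let $\mathcal A$ be a Borel set of paths on $[s,t]$, and let $\mathcal A^+$ be its open $2$-neighbourhood in the uniform norm. Then

$$\mathbf P\big(\Omega',\ U^*_s\le i,\ U^*_t\in[j,j+1],\ U^*\in\mathcal A\big)\le C\,\nu_s(i+2)\,q(j)\,e^{t-s}\,\mathbf P\big(R^j_{\cdot,t}(0)\in\mathcal A^+\big).\tag{4.4}$$

To see this, cut $[0,1]$ into $\lceil De^t\rceil$ equal intervals. If the event on the left occurs and $x^*$ lies in one such interval $I$, then:

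- $G_s\le i+2$ throughout $I$;
- the profile $R^j_{\cdot,t}$ at the left end of $I$ belongs to $\mathcal A^+$;
- $\max_IU_t\ge j$.

These three events depend on disjoint ranges of levels. The probabilities of the first sum over $I$ to at most $2De^{t-s}\nu_s(i+2)$. The third has probability at most $Cq(j)/D$, by (4.1). This proves (4.4).

*Step 4: $U^*$ does not move fast.* We claim that w.h.p., whenever $U^*_r=u\in\mathcal W_0$ and $r\le N^3-2$, we have $|U^*_{r'}-u|\le\omega$ for all $r'\ge0$ with $|r'-r|\le1$.

If this fails on $\Omega'$, there are grid levels $s<t\le s+2$ at which $U^*$ is within $\omega+1$ of $u$ and $\omega-2\le|U^*_s-U^*_t|\le\omega+2$. Apply (4.4) with $i=\lceil U^*_s\rceil$ and $j=\lfloor U^*_t\rfloor$. By (4.3) and (3.7), $\nu_s(i+2)q(j)\le N^C$. A profile moves by $\omega-6$ in a given time of at most $2$ with probability at most $Ce^{-c\omega^2}$. There are at most $N^C$ choices of $s,t,i,j$, and $\omega^2\ge L^{4/3}$. The claim follows.

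*Step 5: $U^*$ starts below $\mathcal W$ and returns there.* By Corollary 3.5, w.h.p. $U^*_0<\sqrt2N+K$. Suppose that $U^*_r\ge\sqrt2N+K$ for all $r\in[N^2,N^3-N^2]$. Round $x^*$ down to a multiple $x$ of $e^{-N^3}/D$. On $\Omega$, (3.1) shows that $R^0_{r,N^3}(x)\ge\sqrt2N+K-2$ for these $r$.

At such heights $Q\ge HK$, and everywhere $Q\ge-2$. Apply (3.2) with $v=0$ and $m=N^3-N^2$, and sum over $x$. The total probability is at most

$$2D\exp\big(3N^2-HK(N^3-2N^2)\big)=o(1).$$

*Step 6: high excursions.* Assume $\Omega'$ and the conclusions of Steps 4 and 5, and suppose that $U^*$ reaches $b_*$ at some level in $[0,T]$. Fix $u\in\mathcal W_0$. Take the excursion of $U^*$ above $u$ that contains this level, and round its ends outwards to integers $s\le T$ and $t\le N^3$. By Step 4, $U^*\ge u-\omega$ on $[s,t]$, and $U^*_s$, $U^*_t$ are within $\omega$ of $u$.

Put $u_0=u-\omega-3$, $u_1=u+\omega+2$ and $u_2=b_*-2$. Apply (4.4) with $i=u+\omega$, and then (3.2). This gives

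$$\mathbf P\Big(\max_{[0,T]}U^*\ge b_*\Big)\le o(1)+e^{C\omega}\,q(u-\omega)\sum_{s=0}^{\lfloor T\rfloor}\nu_s(u_1)\cdot\max_{|j-u|\le\omega}\Sigma_j,\tag{4.5}$$

where the term $o(1)$ does not depend on $u$, and

$$\Sigma_j=\sum_{m\ge1}\mathbf E_j\Big[e^{-\int_0^mQ(\beta_r)dr};\ \min_{[0,m]}\beta>u_0,\ \max_{[0,m]}\beta\ge u_2,\ \beta_m\le u_1\Big].$$

For $w\ge u_0$ we have $Q(w)\ge\sqrt2H(w-u_0)\ge0$. In the variable $z=\sqrt2(w-u_0)/K$, the Feynman–Kac equation for this linear potential is $\psi''=z\psi$. Let $\psi$ be its solution with $\psi(0)=0$ and $\psi'(0)=1$. The points $j$ and $u_1$ correspond to $z=O(\omega/K)$, and $u_2$ corresponds to

$$z_2=(1+\delta+o(1))(L/4)^{2/3}.$$

Use the strong Markov property at the first visit to $u_2$ and at the next visit to $u_1$. This bounds $\Sigma_j$ by a product of three factors.

- The ascent to $u_2$, avoiding $u_0$, contributes at most $C\omega/(K\psi(z_2))$.
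- The descent to $u_1$ contributes at most $C\,\mathrm{Ai}(z_2)$.
- The last factor is the expected number of later integer times at which $\beta\le u_1$ and $u_0$ has not yet been hit. By the reflection principle, this event has probability at most $\min\{1,C\omega^3r^{-3/2}\}$ after time $r$. So the factor is at most $C\omega^2$.

Since $\ln\psi(z)\sim\frac23z^{3/2}$ and $(1+\delta)^{3/2}\ge1+3\delta/2$, we obtain

$$\Sigma_j\le K^{-1}N^{-1/3-\delta/2+o(1)}.\tag{4.6}$$

It remains to choose $u$. By telescoping and (3.7), and by (4.3),

$$\sum_{u\in\mathcal W_0}\ln\frac{q(u-\omega)}{q(u+\omega+2)}\le C\omega K,\qquad\sum_{u\in\mathcal W_0}\sum_{s=0}^{\lfloor T\rfloor}\nu_s(u+\omega+2)\,q(u+\omega+2)\le CL^3T.$$

All terms are nonnegative. So for some $u\in\mathcal W_0$ both terms are at most three times their averages over $\mathcal W_0$. For this $u$,

$$q(u-\omega)\sum_s\nu_s(u_1)\le N^{o(1)}\,T/K.$$

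By (4.6), the right side of (4.5) is at most $o(1)+TN^{-1-\delta/2+o(1)}=o(1)$. □

We can now prove the main result.

THEOREM 4.2. *Let $f$ be given by (1.3). Let $N\to\infty$, and let $\varepsilon=\varepsilon(N)\in(0,1]$ satisfy $\ln(1/\varepsilon)\le N^{o(1)}$. Let $\Psi=\Psi(N,\varepsilon)$ be given by (1.4), and fix $\delta\in(0,1/2)$.*

*i) Uniformly over all methods with at most $e^{(1-\delta)\Psi}$ trials, the probability that the error is at most $\varepsilon$ tends to $0$.*

*ii) AS with $B=\lceil e^{(1+\delta)\Psi}\rceil$ executes at most $e^{(1+\delta+o(1))\Psi}$ trials, and the probability that its error is at most $\varepsilon$ tends to $1$.*

*Consequently, $\ln n(N,\varepsilon)\sim\Psi(N,\varepsilon)$.*

PROOF. By (3.4),

$$(\pi2^{-3/4}-o(1))N^{1/4}\le\Psi/\sqrt2\le(1+o(1))\ell_*.$$

Hence $\ell^\pm=(1\pm\delta/2)\Psi/\sqrt2$ are widths, and both $L$ and $\eta$ are $o(\Psi)$. By (2.1), $s_\kappa\le N^{1+o(1)}$. Thus Theorem 3.7 applies with $\ell^-$, Theorem 3.8 applies with $\ell^+$, and the number of trials of AS is as stated. Passing to subsequences, we distinguish two cases.

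Suppose first that $\varepsilon\ge L^2/\sqrt N$. For fixed $\gamma>1$, the ratio $(\mu(\rho)-a_1)/(\mu(\gamma\rho)-a_1)$ is continuous in $\rho$ and greater than $1$. By (3.4) it tends to $\gamma^2$ at $0$ and to $\infty$ at $\infty$, so it is bounded away from $1$. Therefore (1.4) and (3.5) give a constant $c_\delta>0$ such that

$$y_\infty-y(\ell^-)\ge(1+c_\delta)\sqrt N\varepsilon-C,\qquad y_\infty-y(\ell^+)\le(1-c_\delta)\sqrt N\varepsilon+C.$$

W.h.p. $F^*=y_\infty+O(L)$, and in this case $L=o(\sqrt N\varepsilon)$. In view of (2.4), assertion i) follows from Theorem 3.7, and ii) follows from Theorem 3.8 and (3.8).

Suppose now that $\varepsilon<L^2/\sqrt N$. By (3.4),

$$\Psi(N,\varepsilon)\sim\Psi(N,L^2/\sqrt N)\sim\sqrt2\ell_*.$$

So i) follows from the first case, applied with accuracy $L^2/\sqrt N$ and with $\delta/2$. Moreover, $b(\ell^+)\ge\sqrt2N+(1+\delta/4)\ell_*$ for large $N$. By Theorem 4.1, applied with $\delta/4$, w.h.p. the supremum in Theorem 3.8 equals $F^*$. The error of AS is then at most $2\sigma\varepsilon\le\varepsilon$. □

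COROLLARY 4.3. *Under the assumptions of Theorem 4.2, the relations (1.5) hold.*

PROOF. Insert (3.4) into (1.4). □

## 5 Comparison with covering methods

We now apply to $f$ the method of [5] and Algorithm 2.1 of [8], the latter with a fixed reliability parameter $r>1$. Both need a valid condition (1.2). We give them the exponent $\alpha=1/(N+1)$ and any deterministic constant $h_N$ that is w.h.p. valid for this exponent.

Both methods start with trials at $0$ and $1$. Between neighbouring trial points $x_{i-1}<x_i$ they use the two functions

$$f(x_{i-1})-\bar m(x-x_{i-1})^\alpha,\qquad f(x_i)-\bar m(x_i-x)^\alpha.$$

In [5], $\bar m=h_N$, and the next trial minimizes the larger of the two over all intervals. In [8], $\bar m=rh_N$, and each interval is assigned a point at distance at least $(1-1/r)(x_i-x_{i-1})/2$ from its ends, see [8, (3.2)]. The next trial is the assigned point at which the smaller of the two functions is least.

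THEOREM 5.1. *After at most $e^{N/10}$ trials, each of these two methods has error at least $\sqrt N/20$ w.h.p. The same holds for every non-adaptive method.*

PROOF. A normal variable with mean $0$ and variance $N/2$ exceeds $N$ with probability at most $e^{-N}$. For a non-adaptive method this gives $F(x^i)\le N+L$ for all $i$ w.h.p., whereas $F^*\ge1.4N$ w.h.p. This proves the last assertion.

Next we show that $h_N\ge4\sqrt N$. Let $t=9N$. The differences of $U_t$ over $\lfloor e^t/2\rfloor$ disjoint pairs of consecutive multiples of $e^{-t}$ are independent and have variance $N$. Since $\sqrt{18}>4.2$, w.h.p. one of them exceeds $4.2N$. For the first such pair, the difference of $e^{Ht}S_t$ is w.h.p. at most $L$ in modulus, by independence and (c). As $e^{-Ht}\sim e^{-\alpha t}$, the bound on $h_N$ follows.

By Corollary 3.5 and symmetry, w.h.p.

$$\max f-\min f\le(2\sqrt2+o(1))\sqrt N\le0.71\,\bar m.$$

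Let $n\le e^{N/10}$. Up to the $n$-th trial the longest interval has length at least $1/n$, so its characteristic is at most $\max f-\bar m(2n)^{-\alpha}$. The selected characteristic is at least $\min f-\bar md^\alpha$. Here $d$ is the distance from the new trial to the earlier ones in [5], and the length of the selected interval in [8]. Thus

$$d^\alpha\ge(2n)^{-\alpha}-0.71\ge0.19>e^{-2}.$$

In both methods, therefore, w.h.p. every trial is at distance at least $e^{-2N}$ from all earlier ones.

Now let $t=2N$. At a trial separated in this way, $U_t(x^i)$ is normal with mean $0$ and variance $N/2$, given the earlier observations. Hence w.h.p.

$$\max_iF(x^i)\le\max S_t+e^{-2}N.$$

On the other hand, take a cell of level $s=t+\ln D$ in $[0,1]$ that contains a maximizer of $S_t$. By (a), (b) and Corollary 3.5, w.h.p. the maximum of $U_s$ on this cell is at least $y_\infty-CL$. At the point where it is attained, w.h.p. $|X_{t,s}|\le L$, by independence. On $\Omega$ this gives $F^*\ge\max S_t+1.4e^{-2}N$. The error is therefore at least $0.4e^{-2}\sigma N\ge\sqrt N/20$. □

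## 6 Conclusion

For fractional Brownian motion with index $1/N$ and $N\to\infty$, we have found the logarithmic asymptotics of the optimal number of trials, for all accuracies $\varepsilon\le1$ with $\ln(1/\varepsilon)\le N^{o(1)}$. The result supports the view of Lera and Sergeyev that local information can greatly accelerate Hölder minimization. In this model, local mean values reduce the cost from exponential in $N$ to $e^{(1+o(1))\Psi}$, and no other use of the trials improves the exponent.

The guarantee of AS is probabilistic, and its parameters were chosen for the asymptotic analysis. We make no claim about its performance for moderate $N$. For the two algorithms of [8] that estimate the Hölder constant adaptively, only the general lower bound of Theorem 4.2 is proved. It remains open whether their cost on this model is subexponential.
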